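# Gaussian Rate-Distortion-Perception Coding Near Perfect Realism and a Reverse Transportation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the quadratic Gaussian distortion-rate-perception function with limited common randomness and i.i.d. reconstruction when the squared Wasserstein-2 perception level $P$ is small. In this regime the best known bounds differ by a term of order $\sqrt P$. It is shown that the upper bound given by Gaussian reconstruction is correct to every order in $P$, and that its error is $\exp(-\Theta(1/\sqrt P))$. The constant in the exponent is found in closed form for all positive compression and common randomness rates, and it changes form when their sum crosses approximately $0.099$ nat. Without common randomness, the constant is found for compression rates above approximately $0.263$ nat, where it is twice the value suggested by continuity. The main tool is a reverse form of Talagrand's transportation inequality for Gaussian mixtures, with an optimal constant.

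## I. Introduction

Rate-distortion-perception theory [1], [2] supplements lossy compression with a constraint on the reconstruction distribution. When common randomness is limited and the reconstruction must be i.i.d., the optimal tradeoff has a single-letter characterization [3]–[5]. It has not been evaluated even for a Gaussian source with squared error distortion and squared Wasserstein-2 perception, for which only the bounds of Xie et al. [5], [6] are available. The variant without the i.i.d. requirement was solved by Qu et al. [7]; see [8], [9] for its vector form.

The upper bound in [5] uses a Gaussian reconstruction, so it spends the whole perception budget $P$ on reducing the variance. In [6], entropy-constrained scalar quantization is used to show that this can be suboptimal when $P$ is large. We ask about the opposite regime: *when realism is almost perfect, how much can be gained by changing the shape of the reconstruction distribution as well as its scale?* For the Kullback-Leibler perception measure nothing can be gained [5, Corollary 2 and Remark 5]. For the Wasserstein measure, the existing bounds allow a gain of order $\sqrt P$, comparable to the entire benefit of relaxing perfect realism. The obstacle is visible in [6, Lemma 3], which bounds the distortion-rate function of a nearly Gaussian distribution with a loss linear in its Wasserstein distance from the Gaussian.

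We show that the gain is exponentially small in $1/\sqrt P$ and determine the exponent. The proof rests on a reverse form of Talagrand's inequality [10], which also gives the exact asymptotic loss in the setting of [6, Lemma 3].

The closest inequalities known to us are the Wasserstein continuity of entropy due to Polyanskiy and Wu [11], which is linear in the distance, and the bound of Jiang and Zhang [12] on the score difference of two Gaussian mixtures by their Hellinger distance times logarithmic factors. Neither gives the constant needed here. We use the dual form of transportation inequalities due to Bobkov and Götze [13]. Hermite perturbations were used to disprove Gaussian optimality by Abbe and Zheng [14], and orthogonal polynomials were used to prove converses for Gaussian mixtures by Ma, Wu, and Yang [15].

Section II reviews the problem and the existing bounds. Sections III, IV, and V present the results, and Section VI concludes. Proofs are given in the appendices.

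We write $\gamma$ for $\mathcal N(0,1)$, $\varphi$ for its density, and $\|\cdot\|$ for the norm of $L^2(\gamma)$. Differential entropy, mutual information, and Kullback-Leibler divergence are denoted by $h(\cdot)$, $I(\cdot;\cdot)$, and $\phi_{KL}(\cdot\|\cdot)$. Let $x\wedge y:=\min\{x,y\}$ and $(x)_+:=\max\{x,0\}$. Logarithms are natural.

## II. Problem Definition and Existing Results

An encoder describes an i.i.d. source $X^n$ at rate $R$ and shares with the decoder a random seed of rate $R_c$. The decoder must output an i.i.d. sequence $\hat X^n$ whose marginal satisfies $W_2^2(p_X,p_{\hat X})\le P$, where $W_2^2$ is the least mean squared difference over all couplings. The infimum of the achievable mean squared errors per symbol is denoted by $D(R,R_c,P)$.

We take $p_X=\gamma$ throughout. For a Gaussian source of variance $\sigma_X^2$, the corresponding function is $\sigma_X^2D(R,R_c,P/\sigma_X^2)$.

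**Theorem 1** ([5], [6, Theorem 1]). *We have*
$$D(R,R_c,P)=\inf\mathbb E[(X-\hat X)^2],\tag{1}$$
*where the infimum is over Markov chains $X\leftrightarrow U\leftrightarrow\hat X$ with $I(X;U)\le R$, $I(\hat X;U)\le R+R_c$, and $W_2^2(\gamma,p_{\hat X})\le P$.*

Let
$$a:=\sqrt{1-e^{-2R}},\qquad b:=\sqrt{1-e^{-2(R+R_c)}},\qquad \xi:=ab.\tag{2}$$

**Theorem 2** ([5, Theorem 4], [7, Theorem 2]). *We have $D^*\le D\le\overline D$, where*
$$\overline D(R,R_c,P):=1-\xi^2+(1-\sqrt P-\xi)_+^2,\tag{3}$$
$$D^*(R,R_c,P):=1-a^2+\big(\sqrt{1+a^2-2\xi}-\sqrt P\big)_+^2.\tag{4}$$

Here $\overline D$ is the optimum over Gaussian reconstructions. The function $D^*$ is the optimum when the i.i.d. requirement is dropped and the constraint is $\frac1nW_2^2(p_{X^n},p_{\hat X^n})\le P$. For $\sqrt P\le1-\xi$,
$$\overline D-D^*=2\Big(\sqrt{(1-\xi)^2+a^2(1-b^2)}-(1-\xi)\Big)\sqrt P.\tag{5}$$

The lower bounds of [5], [6] do not exceed $D^*$ in this range. To see this, let $X'\sim\gamma$ and $\tilde X\sim\mathcal N(0,a^2)$ be jointly Gaussian with correlation coefficient $b$. Choose $\lambda\in[0,1]$ so that $\hat X=(1-\lambda)X'+\lambda\tilde X$ satisfies $\mathbb E[(X'-\hat X)^2]=P$. At this $\sigma_{\hat X}$, the quantity $\delta_+$ in [6, Theorem 6] is at most $(1-\lambda)\sqrt{1-b^2}$. The objective minimized there is therefore at most $1+\sigma^2_{\hat X}-2\mathbb E[\tilde X\hat X]=D^*$.

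## III. A Reverse Transportation Inequality

Talagrand's inequality states that $W_2^2(\gamma,p_Y)\le2\phi_{KL}(p_Y\|\gamma)$. It has no general reverse, since a discrete distribution can be arbitrarily close to $\gamma$ in Wasserstein distance. For Gaussian mixtures, however, it can be reversed at the cost of one logarithm.

For $R\in(0,\infty)$, let $\mathcal M(R)$ be the set of densities obtained by convolving a probability distribution with $\mathcal N(0,e^{-2R})$. Define
$$\kappa(R):=\Big(\theta\tanh\frac\theta2\Big)\wedge2,\qquad\text{where }\theta>0\text{ solves }\cosh\theta=\frac1{1-e^{-2R}}.\tag{6}$$

**Theorem 3.** *Let $R\in(0,\infty)$ and $0<\alpha<\kappa(R)$. For all sufficiently small $w>0$, every $p_Y$ with $W_2^2(\gamma,p_Y)\le w$ and every $q\in\mathcal M(R)$ satisfy*
$$\mathbb E\Big[\log\frac{q(Y)}{\varphi(Y)}\Big]\le\frac w{2\alpha}\log\frac1w.\tag{7}$$
*For $\alpha>\kappa(R)$ this statement is false, even if $Y$ is required to have density $q$.*

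*Proof:* See Appendices A and B. ∎

When $Y$ has density $q$, the left-hand side of (7) is $\phi_{KL}(p_Y\|\gamma)$. For the coding problem it matters that $p_Y$ may be arbitrary, and in particular discrete.

The two terms in (6) correspond to two perturbations of a Gaussian mixing distribution. The first makes $q$ oscillate rapidly near the origin. The second adds a single remote atom, and it prevails when $R$ is below approximately $0.099$.

## IV. The Strong Perception Constraint Regime

The main result is stated in terms of
$$E(R,R_c):=\frac{b(1-ab)}{a(1-b^2)}\,\kappa(R+R_c).\tag{8}$$

**Theorem 4.** *Let $R\in(0,\infty)$ and $G(P):=\overline D(R,R_c,P)-D(R,R_c,P)$. For $R_c\in(0,\infty)$,*
$$\lim_{P\downarrow0}\sqrt P\log\frac1{G(P)}=E(R,R_c).\tag{9}$$
*For $R_c=0$,*
$$2(\kappa(R)\wedge1)\le\liminf_{P\downarrow0}\sqrt P\log\frac1{G(P)}\le\limsup_{P\downarrow0}\sqrt P\log\frac1{G(P)}\le2\kappa(R).\tag{10}$$

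*Proof:* See Appendix C. ∎

The two ends of (10) agree when $\kappa(R)\le1$, that is, for $R$ above approximately $0.263$. Since $E(R,R_c)\to\kappa(R)$ as $R_c\downarrow0$, the exponent then jumps by a factor of two at $R_c=0$. The reason is that a non-Gaussian codebook helps on the reconstruction side but is mismatched to the Gaussian source. If $R_c>0$, the source is related to the codebook through a noisier channel than the reconstruction is, and the extra noise erases the relevant perturbations. If $R_c=0$, the two channels coincide and the mismatch has a cost.

Theorem 4 immediately gives the following.

**Corollary 1.** *For $R\in(0,\infty)$, $R_c\in[0,\infty)$, and every $k>0$,*
$$D(R,R_c,P)=2(1-\xi)(1-\sqrt P)+P+o(P^k)\qquad\text{as }P\downarrow0.$$
*Hence the cost $D-D^*$ of the i.i.d. requirement equals the right-hand side of (5) up to $o(P^k)$.*

For example, let $R=R_c=1/2$. Theorem 2 places the coefficient of $\sqrt P$ between approximately $-0.784$ and $-0.521$. The latter value is the correct one, and $E(R,R_c)\approx0.335$.

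## V. Distortion-Rate Function of a Nearly Gaussian Source

Let $D(R|p_Y)$ be the quadratic distortion-rate function of $p_Y$. Among distributions with unit second moment, it is maximized by $\gamma$. At squared Wasserstein distance $w$ from $\gamma$, the bound in [6, Lemma 3] allows it to drop by order $\sqrt w$. The next result gives the largest possible drop.

**Theorem 5.** *For $R\in(0,\infty)$, as $w\downarrow0$,*
$$\inf_{p_Y:\ \mathbb E[Y^2]=1,\ W_2^2(\gamma,p_Y)\le w}D(R|p_Y)=e^{-2R}\Big(1-\frac{1+o(1)}{\kappa(R)}\,w\log\frac1w\Big).\tag{11}$$

*Proof:* See Appendix D. ∎

This explains the scale in Theorem 4. A change of shape of squared size $w$ uses part of the perception budget and thereby costs distortion of order $w/\sqrt P$. It returns at most order $w\log(1/w)$, so it is profitable only when $w$ is exponentially small in $1/\sqrt P$.

## VI. Conclusion

We have determined the Gaussian distortion-rate-perception function with i.i.d. reconstruction to all orders near perfect realism, together with the exponent of the remainder. For $R_c=0$ and $R$ below approximately $0.263$, the exponent is determined only within a factor of two. The results are asymptotic, and a numerically effective converse at moderate $P$ remains to be found.

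## Appendix A: Proof of the Inequality in Theorem 3

Fix $b\in(0,1)$ and set
$$\tau:=\sqrt{1-b^2},\qquad\cosh\theta:=b^{-2},\qquad c:=\coth\frac\theta2=\frac{\sqrt{1+b^2}}\tau,\qquad\ell:=\tau\sqrt c=\sqrt{\tanh\theta}.$$
Let $\kappa:=(\theta/c)\wedge2$. Theorem 3 corresponds to $\tau=e^{-R}$. Define
$$M_b(x,s):=\frac1\tau\exp\frac{2bxs-b^2(x^2+s^2)}{2\tau^2},\qquad T_b\nu(x):=\int M_b(x,s)\,\nu(\mathrm ds).\tag{12}$$
The subscript $b$ is omitted when it is clear. Since $\varphi M(\cdot,s)$ is the density of $\mathcal N(bs,\tau^2)$, we have $T\gamma=1$, and the members of $\mathcal M(R)$ are the functions $\varphi T\nu$ with $\nu$ a probability measure.

For a nonzero finite positive measure $\nu$, log-convexity of Laplace transforms gives
$$(\log T\nu)''\ge-b^2/\tau^2.\tag{13}$$
If $\nu$ has mass at most $2$, then $V:=x^2/2+\log(2/\tau)-\log T\nu$ satisfies $V\ge0$ and $V''\le\tau^{-2}$. Consequently,
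$$|V'|\le\sqrt{2V}/\tau.\tag{14}$$

For a probability measure $\nu$, write $g:=T\nu-1$ and $f:=\log(1+g)$. With $\Phi(y):=y-\log(1+y)\geq0$, let
$$\Delta(\nu):=-\int f\,\mathrm d\gamma=\int\Phi(g)\,\mathrm d\gamma,\qquad \Xi_t(\nu):=\int\sup_y\Big[f(y)-f(z)-\frac{(y-z)^2}{2t}\Big]\gamma(\mathrm dz).$$
An optimal coupling of $p_Y$ and $\gamma$ shows that
$$\mathbb E[f(Y)]\le\frac{W_2^2(\gamma,p_Y)}{2t}+\Xi_t(\nu)-\Delta(\nu).\tag{15}$$
Our task is to compare $\Xi_t$ with $\Delta$.

In Lemmas 1–4 we assume $\Delta(\nu)\le e^{-L}$ with $L\to\infty$, and put $x_0:=\sqrt{2L}$. The positive constants $C$ and $\delta$ may change from line to line. They and all asymptotic terms may depend on fixed parameters, but not on $\nu$. A function $\eta$ is called *negligible* on a set if $\sqrt\varphi\,|\eta|\le e^{-L/2-\delta L}$ there.

### A. Pointwise bounds

**Lemma 1.** *On $[-x_0-2,x_0+2]$,*
$$1+g\le e^{C\sqrt L},\qquad\sqrt\varphi\,(|g|+|g'|)\le e^{-L/2+o(L)}.$$
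*Moreover, let $0\le\nu'\le\nu$ and $\eta\in\{T\nu',T\nu'-1\}$. If $\eta$ is negligible on a subinterval of length at least one, then so is $\eta'$.*

*Proof:* Let $r:=1+g$. By (13), $r(x)\le C\int_{x-1}^{x+1}r$. Since $r\le2+2\Phi(g)$, we obtain
$$r(x)\le C\big(1+e^{-L+(|x|+1)^2/2}\big),$$
which proves the first bound.

Next, $|T\nu'(x+iy)|\le e^{b^2y^2/(2\tau^2)}r(x)$. By Cauchy's estimate, every derivative of $\eta$ of fixed order is at most $e^{C\sqrt L}$ in the stated range. On a unit interval, Sobolev interpolation gives
$$\|\eta\|_{C^1}\le C_k\|\eta\|_{L^2(\mathrm dx)}^{1-2/k}\|\eta\|_{C^k}^{2/k}.$$
As $k$ is arbitrary, a bound $\|\eta\|_{L^2(\mathrm dx)}\le\varepsilon$ with $\varepsilon\ge e^{-L}$ implies $\|\eta\|_{C^1}\le\varepsilon e^{o(L)}$. The remaining claims follow, because $\varphi$ varies by a factor $e^{o(L)}$ on such an interval and $g^2\le2\max\{r,1\}\Phi(g)$. ∎

### B. Localization

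Define the Hermite functions by $\sum_j\psi_j(x)z^j/\sqrt{j!}=\sqrt{\varphi(x)}e^{zx-z^2/2}$. They form an orthonormal basis of $L^2(\mathrm dx)$ and satisfy $-\psi_j''+\frac{x^2}4\psi_j=(j+\frac12)\psi_j$ and $|\psi_j|\le1$ [16], [17]. Mehler's formula states that, for $0<\rho<1$,
$$K_\rho(x,y):=\sum_{j\ge0}\rho^j\psi_j(x)\psi_j(y)=\frac1{\sqrt{2\pi(1-\rho^2)}}\exp\frac{4\rho xy-(1+\rho^2)(x^2+y^2)}{4(1-\rho^2)}.\tag{16}$$

Let $\mathcal S_n$ be the span of $\psi_j(\sqrt c\,x)$, $j\le n$. It consists of the polynomials of degree at most $n$ multiplied by $e^{-cx^2/4}$. If $\psi=\sqrt\varphi\,\eta\in\mathcal S_n$, then, since $c>1$,
$$\|\eta'\|^2\le\int\Big(\psi'^2+\frac{c^2x^2}4\psi^2\Big)\mathrm dx\le c\Big(n+\frac12\Big)\|\eta\|^2.\tag{17}$$
The Cauchy-Schwarz inequality and (16) also give
$$\psi^2(x)\le C_\rho\|\eta\|^2\rho^{-n}\exp\Big(-\frac{(1-\rho)cx^2}{2(1+\rho)}\Big).\tag{18}$$

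Set $\hat s:=2bs/(1+b^2)$. Comparing exponents yields three expressions for the kernel:
$$\sqrt{\varphi(x)}M(x,s)=A(s)e^{-c^2(x-\hat s)^2/4}=\frac{C_1}{\varphi(s)}K_{e^{-\theta/2}}\Big(\sqrt c\,x,\frac{\sqrt2s}\ell\Big)=\frac{C_2}{\varphi(s)}K^2_{e^{-\theta/2}}\Big(\sqrt{\frac c2}\,x,\frac s\ell\Big).\tag{19}$$
Here $A(s):=C_0e^{b^2s^2/(2+2b^2)}$, and $C_0,C_1,C_2$ depend only on $b$.

Let $\nu_\lambda$ be the restriction of $\nu$ to $\{s:|\hat s|\le\lambda\sqrt L\}$, and let $g_\lambda:=T\nu_\lambda-1$. Put $\lambda_*:=2/\sqrt{c\theta}$. Since $c\theta>2$, we have $\lambda_*<\sqrt2$.

**Lemma 2.** *Fix $\lambda\in[\lambda_*,\sqrt2)$ and $0<\lambda^-<\lambda<\lambda^+$. Then:*

1. *$g-g_\lambda$ is negligible on $|x|\le\lambda^-\sqrt L$;*
2. *$g_\lambda$ is negligible on $|x|\ge\lambda^+\sqrt L$, and its $L^2(\gamma)$ norm on that set is at most $e^{-L/2-\delta L}$;*
3. *$\|g_\lambda'\|\le\frac12c\lambda^+\sqrt L\,\|g_\lambda\|+e^{-L/2-\delta L}$.*

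*Proof:* *Step 1: Truncation.* By Lemma 1, $\sqrt\varphi\,T\nu\le e^{-L/2+o(L)}$ at $\pm x_0$. By (19), this function is a positive mixture of Gaussian bumps. Moving a further distance $d$ away from the center of a bump multiplies it by at most $e^{-d^2/4}$. Applying this to the bumps centered outside $[-x_0,x_0]$ gives
$$0\le\sqrt\varphi\,(g-g_{\sqrt2})\le e^{-L/2+o(L)}e^{-(x_0-|x|)^2/4},\qquad|x|\le x_0.\tag{20}$$
For $|x|>x_0$, apply it to the bumps centered inside $[-x_0,x_0]$ and to $\sqrt\varphi$. Together with (20) and Lemma 1, this gives
$$\sqrt\varphi\,|g_{\sqrt2}|\le e^{-L/2+o(L)}e^{-(|x|-x_0)_+^2/4},\qquad x\in\mathbb R.\tag{21}$$

*Step 2: Test functions.* Let $F_j(s):=\psi_j^2(s/\ell)/(\ell\varphi(s))$, so that $\int F_j\,\mathrm d\gamma=1$. We claim that, uniformly in $j$,
$$\int F_j\,\mathrm d\nu_{\sqrt2}\le1+\sqrt{j+1}\,e^{j\theta-L/2+o(L)}.\tag{22}$$
Let $\varphi_v$ be the density of $\mathcal N(0,v)$, extended to complex arguments. For $z,z'\in\mathbb C$, put
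$$H(x;z,z'):=e^{zz'}\varphi_{1-e^{-\theta}}\big(x-\ell(z+z')/b\big)/\varphi(x).$$
Since $b^2(1-e^{-\theta})+\tau^2=\ell^2$,
$$\int H(x;z,z')M(x,s)\gamma(\mathrm dx)=\frac{e^{zz'}\varphi_{\ell^2}(s-\ell(z+z'))}{\varphi(s)}=\sum_{j,k}\frac{z^jz'^k}{\sqrt{j!k!}}\frac{\psi_j(s/\ell)\psi_k(s/\ell)}{\ell\varphi(s)}.$$
Maximizing over real $x$ and using $\ell^2/b^2=\sinh\theta$, we find
$$e^{-x^2/4}|H|\le C\exp\frac{e^\theta|z+z'|^2-\operatorname{Re}(z-z')^2}4\le C\exp\frac{e^\theta(|z|^2+|z'|^2)}2.$$
Let $H_j(x)$ be $j!$ times the coefficient of $z^jz'^j$ in $H$. Cauchy's estimate on $|z|^2=|z'|^2=je^{-\theta}$ gives $|H_j(x)|\le C\sqrt{j+1}\,e^{j\theta+x^2/4}$. By Fubini's theorem,
$$\int F_j\,\mathrm d\nu_{\sqrt2}=1+\int H_j\,g_{\sqrt2}\,\mathrm d\gamma.$$
Thus (22) follows from (21).

*Step 3: The tail of $\nu$.* Let
$$\Sigma_\rho(s):=\sum_j\rho^jF_j(s),\qquad j_\rho(s):=\frac{\rho s^2}{(1+\rho)^2\ell^2}.$$
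Fix $\rho_1\in(e^{-\theta},1)$, and suppose $e^{-\theta}\le\rho\le\rho_1$ and $|\hat s|\le x_0$. Differentiating the logarithm of (16) in $\log\rho$ shows that the distribution $j\mapsto\rho^jF_j(s)/\Sigma_\rho(s)$ has mean $j_\rho(s)+O(1)$ and variance $O(L)$. By Chebyshev's inequality,
$$\Sigma_\rho(s)\le2\sum_{|j-j_\rho(s)|\le C\sqrt L}\rho^jF_j(s).\tag{23}$$
For $\rho=e^{-\theta}$, the function $\Sigma_\rho$ is a constant multiple of $A$, and $j_\rho(s)=c\hat s^2/8$. The latter is at least $L/(2\theta)$ when $|\hat s|\ge\lambda_*\sqrt L$. Hence (22) and (23) imply
$$\int_{\lambda_*\sqrt L<|\hat s|\le x_0}A\,\mathrm d\nu\le e^{-L/2+o(L)}.\tag{24}$$
Part 1 follows from (19), (20), and (24). In addition, (19), (21), and (24) give $\|g_\lambda\|\le e^{-L/2+o(L)}$.

*Step 4: Approximation in $\mathcal S_n$.* Fix $\lambda'\in(\lambda,\lambda^+)$, and put $n:=\lfloor c\lambda'^2L/4\rfloor$ and $J:=c\lambda\lambda'L/8$. Then $J\ge L/(2\theta)$ and $n/2-J\ge\delta L$.

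For $|\hat s|\le\lambda\sqrt L$ we have $j_{e^{-\theta}}(s)\le(\lambda/\lambda')J$. So there is a fixed $\rho_0\in(e^{-\theta},1)$ such that $j_{\rho_0}(s)\le J$ for all these $s$. Fix $\rho_1\in(\rho_0,1)$ so close to one that
$$\rho_1^{-J}(\rho_0e^\theta)^{J-n/2}\le e^{-\delta L}.$$
Given $s$, let $\rho$ be the largest number in $[\rho_0,\rho_1]$ with $j_\rho(s)\le J$. Either $j_\rho(s)=J$ or $\rho=\rho_1$. In both cases (23) gives
$$\Sigma_\rho(s)\le e^{o(L)}(\rho/\rho_1)^J\sum_{j\le J+C\sqrt L}F_j(s).$$
By the Cauchy-Schwarz inequality, $\sum_{j+k=N}\sqrt{F_jF_k}\le\rho^{-N/2}\Sigma_\rho$. Summing over $N>n$ yields
$$\sum_{j+k>n}(j+k)e^{-(j+k)\theta/2}\sqrt{F_jF_k}\le e^{-\delta L}e^{-J\theta}\sum_{j\le J+C\sqrt L}F_j.\tag{25}$$
By (22), the integral of the left-hand side against $\nu_\lambda$ is at most $e^{-L/2-\delta L}$. Its integral against $\gamma$ over $\mathbb R$ obeys the same bound, since $\int\sqrt{F_jF_k}\,\mathrm d\gamma\le1$ and $n\theta\ge(1+\delta)L$.

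Expand the square in (19) and integrate against $\nu_\lambda-\gamma$. This gives
$$\sqrt\varphi\,g_\lambda=\sum_{j,k}c_{jk}\,\psi_j\big(\sqrt{c/2}\,x\big)\psi_k\big(\sqrt{c/2}\,x\big),\qquad\sum_{j+k>n}(j+k)|c_{jk}|\le e^{-L/2-\delta L}.$$
Each product of Hermite functions here belongs to $\mathcal S_{j+k}$ and has bounded supremum and $L^2(\mathrm dx)$ norms. By (17), the terms with $j+k>n$ therefore contribute only errors of the size allowed in Parts 2 and 3.

The remaining sum lies in $\mathcal S_n$ and has $L^2(\mathrm dx)$ norm at most $e^{-L/2+o(L)}$. Part 3 follows from (17). Part 2 follows from (18) with a fixed $\rho$ close to one, because $cx^2/4\ge(\lambda^+/\lambda')^2n$ on the set in question. ∎

### C. The outer region

For $y>z$,
$$f(y)-f(z)-\frac{(y-z)^2}{2t}\le\int_z^\infty\Big(f'(x)-\frac{x-z}t\Big)_+\mathrm dx,$$
and a symmetric bound holds for $y<z$. Add the two bounds, integrate against $\gamma(\mathrm dz)$, and substitute $z=x-vtf'(x)$ with $v\in[0,1]$. Since $\varphi(x-d)\le\varphi(x)e^{xd}$, we obtain
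$$\Xi_t(\nu)\le\int Q\,\mathrm d\gamma,\qquad Q:=tf'^2\,\Omega(txf'),\tag{26}$$
where $\Omega(y):=\int_0^1(1-v)e^{vy}\mathrm dv=(e^y-1-y)/y^2$.

**Lemma 3.** *Fix $\alpha\in(0,2)$ and $\lambda^-\in(\lambda_*,\sqrt2)$, and let $t=\alpha/L$. Then*
$$\int_{|x|\ge\lambda^-\sqrt L}Q\,\mathrm d\gamma\le\frac\alpha2\int_{|x|\ge\lambda^-\sqrt L-1}\Phi(g)\,\mathrm d\gamma+o(e^{-L}).$$

*Proof:* Lemma 1 gives $f(0)=o(1)$, so (14) implies $|f'|\le C(1+|x|)$. Thus $Q\le Cx^2e^{Cx^2/L}$ for $|x|\ge x_0+1$, and this region contributes $o(e^{-L})$. The two half-lines are treated alike, so we work on $\mathcal O:=[\lambda^-\sqrt L-1,x_0+2]$.

Let $\tilde g:=g-g_{\lambda_*}=T(\nu-\nu_{\lambda_*})\ge0$. Put $\tilde f:=\log(1+\tilde g)$, $\tilde\Phi:=\Phi(\tilde g)$, and $u:=\tilde f'/x$. Both (13) and (14) apply to $1+\tilde g=T(\gamma+\nu-\nu_{\lambda_*})$. From (14) and $\tilde f\ge0$ we get $|u|\le C$. From Lemma 1 and (13),
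$$C\sqrt L\ge\tilde f(x-L^{1/4})\ge-L^{1/4}\tilde f'(x)-C\sqrt L,$$
so $u\ge-CL^{-1/4}$.

By Lemmas 1 and 2, $g_{\lambda_*}$ and its derivative are negligible on $\mathcal O$. Hence $f'-\tilde f'$ is negligible there. So is $\sqrt{\Phi(g)}-\sqrt{\tilde\Phi}$, because $\sqrt\Phi$ is Lipschitz on $[-1/2,\infty)$. Negligible functions tend to zero uniformly on $\mathcal O$. Moreover, $tx^2\le2\alpha+o(1)<4$ and $\Omega$ is increasing. Therefore, up to a negligible term,
$$\sqrt Q\le\sqrt{\big(\tfrac\alpha2+o(1)\big)\,4u^2\Omega(4u)}.$$
It thus suffices to prove
$$\int_{\lambda^-\sqrt L}^{x_0+1}4u^2\Omega(4u)\,\mathrm d\gamma\le(1+o(1))\int_{\mathcal O}\tilde\Phi\,\mathrm d\gamma.\tag{27}$$

Define
$$\Psi(u):=\sum_{k\ge0}\frac{(4u)^k}{(k+1)(k+1)!},\qquad\Lambda:=\frac{\tilde g\,\Psi(u)-\tilde f}x.$$
Then $u\Psi+u^2\Psi'-u=4u^2\Omega(4u)$. Consecutive coefficients of $\Psi$ have ratio $4k/(k+1)^2\le1$, so $(1-u)\Psi(u)\le1$ for $u\ge0$. This inequality also holds for small negative $u$, since $(1-u)\Psi(u)=1-u^2/9+O(u^3)$. In addition, $\Psi'>0$ on the relevant range.

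Applying (13) to $\tilde g$ gives $\tilde g\tilde g''\ge\tilde g'^2-C\tilde g^2$, and hence $\tilde g\tilde f''\ge x^2u^2-C\tilde\Phi$. We also have $|x\Lambda|+\tilde g|u|\le C(\tilde\Phi+|u|\sqrt{\tilde\Phi})$. Therefore
$$\begin{aligned}\Lambda'-x\Lambda&=u\Psi-u-\tilde g(1-u)\Psi+\tilde f+\frac{\Psi'(u)(\tilde g\tilde f''-\tilde gu)-x\Lambda}{x^2}\\&\ge4u^2\Omega(4u)-\tilde\Phi-\frac CL(\tilde\Phi+u^2).\end{aligned}$$

Let $\chi$ equal one on $[\lambda^-\sqrt L,x_0+1]$, vanish outside $\mathcal O$, and be linear in between. Integration by parts gives
$$\int\chi^2(\Lambda'-x\Lambda)\,\mathrm d\gamma=-2\int\chi\chi'\Lambda\,\mathrm d\gamma\le\frac C{\sqrt L}\int_{\mathcal O}(\tilde\Phi+\chi^2u^2)\,\mathrm d\gamma.$$
Since $\Omega(4u)\ge1/4$ for large $L$, the error terms involving $\chi^2u^2$ can be absorbed. This proves (27). ∎

### D. Completion of the proof

**Lemma 4.** *For fixed $\alpha\in(0,2)$, we have $\Xi_{\alpha/L}(\nu)\le(\alpha/\kappa+o(1))e^{-L}$.*

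*Proof:* Fix $\lambda_*<\lambda_0<\dots<\lambda_N<\sqrt2$. For some $i$, the integral of $\Phi(g)$ against $\gamma$ over $\lambda_{i-1}\sqrt L\le|x|\le\lambda_i\sqrt L$ is at most $e^{-L}/N$. Let $\lambda^-<\lambda$ be the points trisecting $[\lambda_{i-1},\lambda_i]$, and let $\lambda^+:=\lambda_i$.

On $|x|\le\lambda_N\sqrt L$, Lemma 1 shows that $g$ and $g'$ are exponentially small. There, with $t=\alpha/L$,
$$Q=(1+o(1))\frac\alpha{2L}g'^2,\qquad g^2=(2+o(1))\Phi(g).$$

Up to a negligible function, $|g_\lambda|\le|g|$. For $|x|\le\lambda^-\sqrt L$ this follows from Part 1 of Lemma 2. For larger $|x|$ it follows from $g_{\lambda_*}\le g_\lambda\le g$ and Part 2 applied to $g_{\lambda_*}$. Using Part 2 for $g_\lambda$ as well, we get
$$\|g_\lambda\|^2\le2\int_{|x|\le\lambda_i\sqrt L}\Phi(g)\,\mathrm d\gamma+o(e^{-L}).$$
By Lemma 1, $g'-g_\lambda'$ is negligible on $|x|\le\lambda^-\sqrt L$. Part 3 of Lemma 2 now yields
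$$\int_{|x|\le\lambda^-\sqrt L}Q\,\mathrm d\gamma\le\frac{\alpha c^2\lambda_N^2}4\int_{|x|\le\lambda_i\sqrt L}\Phi(g)\,\mathrm d\gamma+o(e^{-L}).$$

Add the bound of Lemma 3. The two integrals of $\Phi(g)$ overlap only within the set selected above, so
$$e^L\,\Xi_{\alpha/L}(\nu)\le\alpha\max\Big\{\frac{c^2\lambda_N^2}4,\frac12\Big\}\Big(1+\frac1N\Big)+o(1).$$
We may take $N$ arbitrarily large and $\lambda_N$ arbitrarily close to $\lambda_*$. Since $c^2\lambda_*^2/4=c/\theta$, the lemma follows. ∎

**Lemma 5.** *Let $\zeta\in\{1,2\}$ and $0<\alpha<(\zeta\kappa)\wedge2$. For all sufficiently small $t$ and all probability measures $\nu$,*
$$\Xi_t(\nu)-\zeta\Delta(\nu)\le\zeta e^{-\alpha/t}.$$

*Proof:* By Lemma 4, there is $L_0$ such that $L\ge L_0$ and $\Delta\le e^{-L}$ imply $\Xi_{\alpha/L}\le\zeta e^{-L}$. If $\Delta\le e^{-\alpha/t}$, take $L=\alpha/t$. If $e^{-\alpha/t}<\Delta\le e^{-L_0}$, take $L=\log(1/\Delta)$; since $\Xi_t$ increases with $t$, we get $\Xi_t\le\zeta\Delta$.

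It remains to treat $\Delta>e^{-L_0}$. By (14),
$$f(y)-f(z)\le\big(|z|+\sqrt{2V(z)}/\tau\big)|y-z|+\tfrac12(y-z)^2.$$
Hence $\Xi_t\le Ct(1+\Delta)$ for $t\le1/2$. This is at most $\Delta$ when $t$ is small. ∎

To prove (7), choose $\alpha'\in(\alpha,\kappa)$ and $t=\alpha'/\log(1/w)$. By (15) and Lemma 5 with $\zeta=1$,
$$\mathbb E[f(Y)]\le\frac w{2\alpha'}\log\frac1w+w,$$
which implies (7) for small $w$.

## Appendix B: Proof of the Optimality Claim in Theorem 3

We keep the notation of Appendix A and write $v:=e^{-L}$. For $g\in L^2(\gamma)$ with mean zero and orthonormal Hermite coefficients $\hat g_j$, define $\|g\|_{-1}^2:=\sum_{j\ge1}\hat g_j^2/j$. Equivalently, $\|g\|_{-1}$ is the supremum of $\int g\eta\,\mathrm d\gamma$ over polynomials $\eta$ with $\int\eta\,\mathrm d\gamma=0$ and $\|\eta'\|\le1$. Such $\eta$ satisfy $\|\eta\|\le1$.

We use the standard comparison
$$W_2^2(\gamma,(1+g)\gamma)\le\frac{\|g\|_{-1}^2}{\inf(1+g)},\tag{28}$$
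which follows from the Benamou-Brenier formula applied to the linear interpolation of the two measures; see [18].

**Lemma 6.** *Fix $a\in(0,b]$ and $\kappa'>\kappa$. For all large $L$ there is a positive measure $\pi$, with finite second moment and mass $\epsilon=o(1)$, such that $g:=T_b\pi-\epsilon$ satisfies*
$$\|g\|^2=(1+o(1))v,\qquad\|g\|_{-1}^2\le\kappa'v/L.\tag{29}$$
*Moreover, $T_a\pi$ and $T_b\pi$ are uniformly $o(1)$ on a set $\mathcal I$, which is either $\mathbb R$ or $[-x_0,x_0]$. In the latter case, $\pi$ is concentrated at a point $s$ with $0<bs\le(1-\delta)x_0$, and*
$$\int_{\mathcal I^c}\big[(1+x^2)T_\rho\pi+(T_\rho\pi)^2\big]\mathrm d\gamma\le e^{-\delta L}v,\qquad\rho\in\{a,b\}.\tag{30}$$

*Proof:* For a Schwartz function $\psi$ and $z\in\mathbb C$, put $\mathcal A\psi:=(x/2-z)\psi-\psi'$. For $\eta$ as above, integration by parts gives
$$z\int\psi\sqrt\varphi\,\eta\,\mathrm dx=\int\psi\sqrt\varphi\,\eta'\,\mathrm dx-\int(\mathcal A\psi)\sqrt\varphi\,\eta\,\mathrm dx.$$
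If $\mathcal A\psi$ and $\mathcal A^2\psi$ are bounded in $L^2(\mathrm dx)$, two applications of this identity yield
$$\int\psi\sqrt\varphi\,\eta\,\mathrm dx=\frac1z\int\psi\sqrt\varphi\,\eta'\,\mathrm dx+O(|z|^{-2}).\tag{31}$$
Fix $\lambda\in(0,1)$ with $\kappa/\lambda^2<\kappa'$.

*1) The case $\kappa=\theta/c$.* Let $n:=\lfloor\lambda L/\theta\rfloor$ and $\omega^2:=\lambda cn$. In the basis $\psi_j(\sqrt c\,x)$, the squared moduli of the coefficients of $e^{i\omega x-cx^2/4}$ are proportional to Poisson probabilities with mean $\omega^2/c=\lambda n$. Hence $\sin(\omega x)e^{-cx^2/4}$ is within $e^{-\delta L}$ in $L^2(\mathrm dx)$ of its projection onto $\mathcal S_n$. Let $\sqrt\varphi\,g$ be this projection, scaled so that $\|g\|^2=v$.

Apply (31) to $e^{i\omega x-cx^2/4}$ with $z=-i\omega$ and take imaginary parts. This gives $\|g\|_{-1}^2\le(1+o(1))v/\omega^2$, which proves (29).

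By (16) and (19), the map $\chi\mapsto\sqrt\varphi\,T_b(\chi\gamma)$ sends $\psi_j(\sqrt2s/\ell)$ to a fixed constant times $e^{-j\theta/2}\psi_j(\sqrt c\,x)$. Thus $g=T_b(\chi\gamma)$ for an odd function $\chi$ with
$$\epsilon:=\sup|\chi|\le C\sqrt{n+1}\,e^{n\theta/2-L/2}=o(1).$$
Take $\pi:=(\epsilon+\chi)\gamma$ and $\mathcal I:=\mathbb R$. Then $0\le T_a\pi,T_b\pi\le2\epsilon$.

*2) The case $\kappa=2$.* Let $\pi$ place mass $\epsilon$ at the point $s$ with $\hat s=\lambda x_0$, where $\epsilon$ is chosen so that $\|T_b\pi\|^2=v$. By (19),
$$\sqrt\varphi\,T_b\pi=C\sqrt v\,e^{-c^2(x-\hat s)^2/4},\qquad\epsilon\le e^{-\delta L}\sqrt v.$$
Applying (31) with $z=\hat s/2$ gives $\|g\|_{-1}^2\le(4+o(1))v/\hat s^2$, which proves (29).

For $\rho\in\{a,b\}$, the first form in (19) shows that $\sqrt\varphi\,T_\rho\pi\le C\sqrt v\,e^{-(x-x_\rho)^2/4}$ for some $x_\rho\in[0,\lambda x_0]$. On $\mathcal I:=[-x_0,x_0]$ this gives $T_\rho\pi\le Ce^{-(1-\lambda)^2L/2}$. It also gives (30), since $\sqrt\varphi\le\sqrt v$ outside $\mathcal I$. Finally, $bs\le\hat s=\lambda x_0$. ∎

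Now let $\kappa<\kappa'<\alpha$, and let $Y$ have density
$$q=\varphi\,T_b((1-\epsilon)\gamma+\pi)=(1+g)\varphi.$$
By (28) and (29), $W_2^2(\gamma,p_Y)\le w:=\kappa'v/((1-\epsilon)L)$. The right-hand side of (7) is then $(\kappa'/\alpha+o(1))v/2$. On the other hand,
$$\phi_{KL}(p_Y\|\gamma)\ge\int_{\mathcal I}\big[(1+g)\log(1+g)-g\big]\mathrm d\gamma=(1+o(1))\frac v2.$$
Thus (7) fails for large $L$. This completes the proof of Theorem 3.

## Appendix C: Proof of Theorem 4

Let $a,b,\xi$ be as in (2), so that $\kappa=\kappa(R+R_c)$. Put
$$\beta_a:=\frac{b(1-a^2)}a,\qquad\beta_b:=\frac{a(1-b^2)}b,\qquad\sigma:=1-\sqrt P.$$
Let $\zeta:=1$ if $R_c>0$ and $\zeta:=2$ if $R_c=0$. In the latter case $\beta_a=\beta_b=1-\xi$. We assume $\sigma>\xi$, so that $\overline D=1+\sigma^2-2\sigma\xi$. For $Y$ jointly distributed with $X$, define
$$\Gamma:=\mathbb E[XY]-\frac\xi2\big(1+\mathbb E[Y^2]\big).$$

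### A. Converse

Take any feasible chain in (1) with finite distortion. Let $Y:=\hat X/\sigma$ and $w:=W_2^2(\gamma,p_Y)$. Scaling preserves optimal couplings, so
$$W_2^2(\gamma,p_{\hat X})=P+\sigma w-\sigma\sqrt P\,(\mathbb E[Y^2]-1).$$
The perception constraint therefore reads $\mathbb E[Y^2]-1\ge w/\sqrt P$. It follows that
$$\overline D-\mathbb E[(X-\hat X)^2]=2\sigma\Gamma-\sigma(\sigma-\xi)(\mathbb E[Y^2]-1)\le2\sigma\Big(\Gamma-\frac{\sigma-\xi}{2\sqrt P}\,w\Big).\tag{32}$$

Let $\nu$ be the distribution of $S:=\mathbb E[X|U]/a$, and let $f=\log T_b\nu$. Data processing and the variational lower bound on mutual information give
$$\log\frac1\tau\ge I(Y;S)\ge\mathbb E\Big[\log\frac{M_b(Y,S)}{T_b\nu(Y)}\Big].$$
Hence
$$\mathbb E[f(Y)]\ge\frac{2b\,\mathbb E[YS]-b^2(\mathbb E[Y^2]+\mathbb E[S^2])}{2(1-b^2)}.\tag{33}$$
The same inequality holds with $(Y,b)$ replaced by $(X,a)$. Multiply the two inequalities by $\beta_b$ and $\beta_a$, respectively, and add them. Since $\mathbb E[XY]=a\mathbb E[YS]$ and $\mathbb E[XS]=a\mathbb E[S^2]$, we obtain
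$$\Gamma\le\beta_b\mathbb E[f(Y)]+\beta_a\int\log T_a\nu\,\mathrm d\gamma\le\beta_b\big(\mathbb E[f(Y)]-(\zeta-1)\Delta(\nu)\big).\tag{34}$$
The last step holds because the integral is nonpositive and equals $-\Delta(\nu)$ when $a=b$.

Set $t:=\beta_b\sqrt P/(\sigma-\xi)$. Combining (15), (32), (34), and Lemma 5 shows that, for every $\alpha\in(0,(\zeta\kappa)\wedge2)$ and all small $P$,
$$G(P)\le2\sigma\beta_b\sup_\nu\big[\Xi_t(\nu)-\zeta\Delta(\nu)\big]\le4\beta_b\exp\Big(-\frac{\alpha(\sigma-\xi)}{\beta_b\sqrt P}\Big).$$
This proves the lower bounds on the exponents in (9) and (10).

### B. Achievability

Fix $\kappa''>\kappa'>\kappa$, and put
$$L:=\frac{\zeta\kappa''(1-\xi)}{\beta_b\sqrt P},\qquad v:=e^{-L}.\tag{35}$$
Take $\pi$, $\epsilon$, and $\mathcal I$ from Lemma 6. We construct a chain $X\leftrightarrow U\leftrightarrow Y$ with $U=(B,S)$, where $B$ is binary and $\mathbb P\{B=1\}=\epsilon$.

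*The branch $B=1$.* Let $S\sim\pi/\epsilon$. Given $S=s$, draw $X$ and $Y$ independently from $\mathcal N(as,1-a^2)$ and $\mathcal N(bs,1-b^2)$, each conditioned to lie in $\mathcal I$. Write the measures $\mathbb P\{X\in\cdot\,,B=1\}$ and $\mathbb P\{Y\in\cdot\,,B=1\}$ as $(\epsilon+g_X)\gamma$ and $(\epsilon+g_Y)\gamma$.

By Lemma 6, the conditioning removes events of exponentially small probability. By (30), it changes $g_X$ and $g_Y$ by at most $e^{-\delta L}\sqrt v$ in norm. After weighting by $\epsilon$, it changes the conditional entropies and moments used below by $o(v)$. Thus $g_X$ and $g_Y$ are uniformly $o(1)$, and
$$\|g_Y\|^2=v+o(v),\qquad\|g_X\|^2=(\zeta-1)v+o(v),\qquad\|g_X\|_{-1}^2,\ \|g_Y\|_{-1}^2\le(\kappa'+o(1))\frac vL.\tag{36}$$
For $g_X$, we used that the Hermite coefficients of $T_a\pi-\epsilon$ are $(a/b)^j\hat g_j$. If $a<b$, their squares sum to at most $C\|g\|_{-1}^2$.

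Let $m:=\int(s^2-1)\pi(\mathrm ds)$. Then
$$\int x^2g_X\,\mathrm d\gamma=a^2m+o(v),\qquad\int x^2g_Y\,\mathrm d\gamma=b^2m+o(v).$$
In particular, (36) implies $m^2=o(v)$.

*The branch $B=0$.* Let $X_0\leftrightarrow S\leftrightarrow Y_0$ be a jointly Gaussian chain with standard marginals, positive correlations, $I(X_0;S)=R_1$, and $I(Y_0;S)=R_2$. Let $X$ and $Y$ be the increasing functions of $X_0$ and $Y_0$ whose distributions are, respectively,
$$\Big(1-\frac{g_X}{1-\epsilon}\Big)\gamma\qquad\text{and}\qquad\Big(1+\frac{(\zeta-1)g_Y}{1-\epsilon}\Big)\gamma.$$
Combining the branches, we have $p_X=\gamma$ and $p_Y=(1+\zeta g_Y)\gamma$.

*Rates.* If $\eta$ is uniformly $o(1)$, the density $(1+\eta)\varphi$ has differential entropy
$$\tfrac12\log(2\pi e)+\tfrac12\int x^2\eta\,\mathrm d\gamma-\big(\tfrac12+o(1)\big)\|\eta\|^2.$$
Increasing bijections preserve mutual information, so $h(X|S,B=0)=h(X|B=0)-R_1$, and similarly for $Y$. Consequently,
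$$\begin{aligned}I(X;U)-R&=(1-\epsilon)(R_1-R)+\tfrac12a^2m+\tfrac12(\zeta-1)v+o(v),\\ I(Y;U)-R-R_c&=(1-\epsilon)(R_2-R-R_c)+\tfrac12b^2m-(\zeta-\tfrac12)v+o(v).\end{aligned}\tag{37}$$
The remainders do not depend on $R_1$ or $R_2$. Choose these two rates to make both lines of (37) zero. Then $R_1-R$ and $R_2-R-R_c$ are $o(\sqrt v)$, and the correlation of $X_0$ and $Y_0$ is
$$\xi_0=\xi+\beta_a(R_1-R)+\beta_b(R_2-R-R_c)+o(v).\tag{38}$$

*Correlation.* Given $B=0$, the differences $X-X_0$ and $Y-Y_0$ have second moments $o(v)$, by (28) and (36). Using $\mathbb E[Y_0|X_0]=\xi_0X_0$ and its symmetric counterpart, we find
$$\mathbb E[XY|B=0]=\tfrac12\xi_0\,\mathbb E[X^2+Y^2|B=0]+o(v).$$
This branch therefore contributes $(1-\epsilon)(\xi_0-\xi)+o(v)$ to $\Gamma=\mathbb E[XY-\frac\xi2(X^2+Y^2)]$. The branch $B=1$ contributes
$$\xi\Big(1-\frac{a^2+b^2}2\Big)m+o(v)=\tfrac12(\beta_aa^2+\beta_bb^2)m+o(v).$$
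By (37) and (38), the terms in $m$ cancel. Together with (28), this gives
$$\Gamma=\tfrac12\zeta\beta_bv+o(v),\qquad W_2^2(\gamma,p_Y)\le(\zeta^2\kappa'+o(1))\frac vL.\tag{39}$$

*Scaling.* Let $\bar Y:=Y/\sqrt{\mathbb E[Y^2]}$. Since $1+\mathbb E[Y^2]\ge2\sqrt{\mathbb E[Y^2]}$,
$$\mathbb E[X\bar Y]\ge\xi+\frac\Gamma{\sqrt{\mathbb E[Y^2]}},\qquad\bar w:=W_2^2(\gamma,p_{\bar Y})\le\frac{W_2^2(\gamma,p_Y)}{\sqrt{\mathbb E[Y^2]}}.\tag{40}$$
Here $\mathbb E[Y^2]\to1$ and $\bar w=o(P)$. Set $\hat X:=\sigma'\bar Y$ with $\sigma':=1-\sqrt{P-\bar w}$. Then
$$W_2^2(\gamma,p_{\hat X})=(1-\sigma')^2+\sigma'\bar w\le P,$$
so the chain $X\leftrightarrow U\leftrightarrow\hat X$ is feasible in (1).

As $\sigma'-\sigma=(1+o(1))\bar w/(2\sqrt P)$, equations (35), (39), and (40) yield
$$G(P)\ge(2-o(1))\Gamma-(1+o(1))\frac{(1-\xi)\bar w}{\sqrt P}\ge\zeta\beta_b\Big(1-\frac{\kappa'}{\kappa''}-o(1)\Big)e^{-L}.$$
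Letting $\kappa''\downarrow\kappa$ proves the upper bounds on the exponents in (9) and (10).

## Appendix D: Proof of Theorem 5

Here $\tau=e^{-R}$. Let $\mathbb E[Y^2]=1$, and let $\hat Y$ be a square-integrable reproduction with $I(Y;\hat Y)\le R$. Applying (33) to $S=\hat Y/b$ gives
$$1-\tau^{-2}\mathbb E[(Y-\hat Y)^2]\le2\mathbb E[f(Y)].$$
Theorem 3 now proves "$\ge$" in (11).

For the other direction, fix $\kappa''>\kappa'>\kappa$, define $L$ by $\kappa''e^{-L}/L=w$, and let $v=e^{-L}$. Use the pair $(U,Y)$ constructed in Appendix C, with $\zeta=1$ and with $R$ in place of $R+R_c$. Then $I(Y;U)=R$, and $Y=Y_0$ when $B=0$. By the second line of (37),
$$\mathbb E\big[(Y-\mathbb E[Y|U])^2\big]=\epsilon\tau^2+(1-\epsilon)e^{-2R_2}+o(v)=\tau^2(1+b^2m-v)+o(v).$$
Since $\mathbb E[Y^2]=1+b^2m+o(v)$, the normalized variable $\bar Y$ satisfies
$$D(R|p_{\bar Y})\le\tau^2(1-v+o(v)).$$
By (28), (36), and (40), $W_2^2(\gamma,p_{\bar Y})\le w$ for small $w$. Finally, $v=(1+o(1))w\log(1/w)/\kappa''$. Letting $\kappa''\downarrow\kappa$ completes the proof.
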